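# The Price of Dropping the Condorcet Assumption in Cost-Aware Best-LLM Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

When language models have different querying costs, the cheapest way to identify a Condorcet winner is to show that every other model loses to someone. This says nothing about the returned model if no Condorcet winner exists. We ask what it costs to guarantee, on every instance, that the returned model is a *$k$-king*, one that reaches every rival through a chain of at most $k$ wins. We determine the asymptotically optimal expected cost for every $k$. For unrestricted chains, which define the Smith set, it is the weight of a minimum spanning arborescence. That guarantee is free on totally ordered instances, whereas any rule that excludes a member of the Smith set has an unbounded price there. For fixed $k$ we determine the worst-case price under strong stochastic transitivity, with and without the triangle inequality. On Bradley–Terry instances with $L$ models it is $L-1$ for $k=1$, $\Theta(\log L/\log\log L)$ for $k=2$ and $\Theta(\log^* L)$ for $k=3$, and it continues down the inverse Ackermann hierarchy. With equal costs, these prices are all $1$.

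## 1 Introduction

Large language models (LLMs) are commonly evaluated by comparing two responses to the same prompt, so selecting the best one is a dueling bandit problem. Gharat, Karamchandani and Nair [1] study this problem when a duel between arms $i$ and $j$ costs $c_i+c_j$. They assume that some arm $a^*$ is a Condorcet winner. Identifying it with error probability $\delta\to0$ then has optimal cost $(c^*(\nu)+o(1))\log(1/\delta)$, where

$$
c^*(\nu)=\sum_{m\ne a^*}\ \min_{n:\,p_{n,m}>1/2}\ \frac{c_n+c_m}{d(p_{n,m},1/2)}. \tag{1}
$$

Here $p_{n,m}$ is the probability that $n$ wins a duel with $m$, and $d$ is the Bernoulli KL divergence.

The allocation behind (1) rejects each loser using its most economical opponent and returns the remaining arm. In the three-arm example of [1] with costs $(4,1,1)$, it uses only the pairs $(1,2)$ and $(2,3)$. These duels cannot show whether arm 3 beats arm 1. If the losers' most economical opponents are all other losers, the allocation gives no weight to the winner at all.

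We study the cost of insuring against a failure of the assumption. We require the returned arm to be a $k$-king with probability at least $1-\delta$, whatever the preference matrix. In the absence of ties, $k=1$ asks for a Condorcet winner, $k=2$ for a member of the uncovered set, and $k=L-1$ for a member of the Smith set, also called the top cycle.

A Condorcet winner, when it exists, is the only $k$-king. On such an instance the correct answer is unchanged, and we call the ratio of the new optimal cost to (1) the *price* of the guarantee. Table 1 gives the worst-case price under structural conditions that [1] examines on its datasets. These are moderate and strong stochastic transitivity (MST, SST) and the stochastic triangle inequality (STI). The learner is not told which condition holds.

| True instance | $k=1$ | $k=2$ | $k=3$ | fixed $k\ge4$ | Smith set |
|---|---|---|---|---|---|
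| Condorcet winner | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Total order, even with MST and STI | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $1$ |
| SST | $L-1$ | $\Theta(\sqrt L)$ | $\Theta\big(\frac{\log L}{\log\log L}\big)$ | $\Theta\big(\frac{\log^{(k-2)}L}{\log^{(k-1)}L}\big)$ | $1$ |
| SST and STI, or Bradley–Terry | $L-1$ | $\Theta\big(\frac{\log L}{\log\log L}\big)$ | $\Theta(\log^*L)$ | $\Theta(\lambda_{k-1}(L))$ | $1$ |
| SST with equal costs | $1$ | $1$ | $1$ | $1$ | $1$ |

*Table 1: Worst-case price for large $L$. The functions $\lambda_h$ form the inverse Ackermann hierarchy (Section 4).*

**Related Literature:** For equal costs, Condorcet winner identification is studied by Karnin [2] and, non-asymptotically, by Saad, Thuot and Verzelen [3]. Haddenhorst et al. [4] point out the risk of leaving the assumption unchecked and combine identification with a test of it, which is close to our case $k=1$. Ramamohan, Rajkumar and Agarwal [5] give regret bounds for the top cycle and the uncovered set. Degenne and Koolen [6] characterize identification problems with several correct answers by an abstract max-min formula. Our Theorems 1 and 2 are a cost-aware specialization of that theory, proved using their change-of-measure idea and the explore-then-verify scheme of [2].

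In social choice, Contet, Grandi and Mengin [7] show that minimal certificates for the top cycle are rooted trees, and those for the uncovered set are trees of depth at most two. They count arcs, so both have size $L-1$. Brill, Schmidt-Kraepelin and Suksompong [8] relate $k$-kings to length-bounded cuts. Inverse Ackermann trade-offs between hops and size go back to Yao [9] and Alon and Schieber [10], and our interval recursion is in their spirit. To our knowledge, the arborescence formula for the sampling cost and Theorems 3–5 are new.

**Summary of contributions and paper outline:** Section 2 formulates the problem, gives a lower bound, and evaluates it in closed form for the Smith set. Section 3 presents an algorithm that attains the bound in expectation. Section 4 contains the main results, which establish Table 1. All proofs are in Appendix A.

## 2 Problem Formulation

An instance $\nu=(\mathcal C,\mathbb P)$ has $L\ge2$ arms, known costs $c_i>0$, and unknown probabilities $p_{i,j}=1-p_{j,i}$. At each step the learner chooses a pair, pays $c_i+c_j$, and observes an independent duel. It stops at time $\tau_\delta$, having paid $J(\tau_\delta)$, and returns an arm $\hat a$. We make no assumption on $\mathbb P$.

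**Definition 1.** Arm $r$ is a *$k$-king* if every other arm can be reached from $r$ in at most $k$ steps $i\to j$ with $p_{i,j}\ge1/2$. An algorithm is *$(k,\delta)$-PC* if, on every instance,

$$P_\nu(\tau_\delta<\infty,\ \hat a\text{ is not a }k\text{-king})\le\delta .$$

A $k$-king always exists when $k\ge2$ [11]. When $k=1$ and none exists, the algorithm may run forever. Every $(k,\delta)$-PC algorithm is $\delta$-PC in the sense of [1].

Write $\Delta_{i,j}=p_{i,j}-1/2$ and $d_{i,j}=d(p_{i,j},1/2)$. Pinsker's inequality and the $\chi^2$ bound give

$$2\Delta_{i,j}^2\le d_{i,j}\le4\Delta_{i,j}^2. \tag{2}$$

Let $G(\nu)$ be the digraph with arcs $\{(i,j):p_{i,j}>1/2\}$ and weights $w_{i,j}=(c_i+c_j)/d_{i,j}$. Let $u_m$ be the least weight of an arc entering $m$, so that $c^*(\nu)=\sum_{m\ne a^*}u_m$.

A set $D$ of arcs is an *$(r,k)$-cut* if deleting it leaves some arm at distance greater than $k$ from $r$. Distance always counts arcs. Define

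$$
c_k^*(\nu)=\min_{r}\ \min\Big\{\sum_{e\in G(\nu)}w_ex_e\ :\ x\ge0,\ \ \sum_{e\in D}x_e\ge1\text{ for every }(r,k)\text{-cut }D\Big\}, \tag{3}
$$

with $\min\emptyset=\infty$. We call $\sum_e w_ex_e$ the *weight* of $x$, and $\sum_{e\in D}x_e$ the *mass* of $D$. If a Condorcet winner exists, only $r=a^*$ is feasible, and $c_1^*\ge c_2^*\ge\dots\ge c_{L-1}^*\ge c^*$.

**Theorem 1.** *On every instance, any family of $(k,\delta)$-PC algorithms satisfies*

$$\liminf_{\delta\to0}\frac{\mathbb E_\nu[J(\tau_\delta)]}{\log(1/\delta)}\ge c_k^*(\nu).$$

For the Smith set the bound has a closed form. A *spanning arborescence* is a spanning tree directed away from its root.

**Proposition 1.** *The constant $c_{L-1}^*(\nu)$ is the minimum weight of a spanning arborescence of $G(\nu)$. If a Condorcet winner exists, then $c_{L-1}^*(\nu)=c^*(\nu)$ exactly when one can choose a lightest arc into each loser without forming a cycle. For each $L\ge4$, the ratio $c^*_{L-1}/c^*$ is unbounded.*

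Choosing a lightest arc into each vertex is the first step of Edmonds' minimum arborescence algorithm [12]. Formula (1) is the weight of that step, and the later steps account for the cost of dropping the assumption. In particular, the Smith guarantee is asymptotically free on the text-to-text and search instances of [1], which are reported there to be totally ordered.

## 3 Algorithm

The algorithm works in rounds $s=1,2,\dots$, each with fresh duels. Let

$$\Lambda_s=\log(1/\delta)+s,\qquad t_s=\lceil\Lambda_s^{1/2}\rceil,\qquad \eta_s=\Lambda_s^{-1/8}.$$

### 3.1 Sampling Rule

Round $s$ has three steps.

1. Duel every pair $t_s$ times. For each ordered pair $e$, set $q_e=\hat p_e-\eta_s$, where $\hat p_e$ is the empirical frequency. Let $\hat G=\{e:q_e\ge1/2+\eta_s\}$.
2. Solve (3) on $\hat G$ with weights $(c_i+c_j)/d(q_{i,j},1/2)$, obtaining $(r,x)$. If the problem is infeasible, go to the next round.
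3. Duel each $e\in\hat G$ a further $t_s+\lceil x_e\Lambda_s/d(q_e,1/2)\rceil$ times.

For $k=L-1$, step 2 is a minimum arborescence computation and takes polynomial time.

### 3.2 Stopping and Decision Rule

The algorithm returns $r$ if, for every $(i,j)\in\hat G$, arm $i$ wins at least a fraction $q_{i,j}$ of that pair's duels in step 3. Otherwise it starts the next round.

**Theorem 2.** *This algorithm is $(k,\delta)$-PC, and on every instance*

$$\limsup_{\delta\to0}\frac{\mathbb E_\nu[J(\tau_\delta)]}{\log(1/\delta)}\le c_k^*(\nu).$$

The price of the $k$-king guarantee on an instance with a Condorcet winner is therefore exactly $c_k^*(\nu)/c^*(\nu)$.

## 4 The Price of a Guarantee

Call an instance *totally ordered* if the arms can be numbered so that arm 1 is the Condorcet winner and $\Delta_{i,j}\ge0$ for $i<j$. The further conditions are the following, for all $i<j<l$:

- MST: $\Delta_{i,l}\ge\min(\Delta_{i,j},\Delta_{j,l})$.
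- SST: $\Delta_{i,l}\ge\max(\Delta_{i,j},\Delta_{j,l})$.
- STI: $\Delta_{i,l}\le\Delta_{i,j}+\Delta_{j,l}$.

A Bradley–Terry instance has $p_{i,j}=1/(1+e^{\theta_j-\theta_i})$ for scores $\theta_i$ with a unique maximum. It satisfies SST and STI.

### 4.1 Totally ordered instances

By Proposition 1, the Smith guarantee has price 1 on totally ordered instances. It cannot be strengthened at any bounded price.

Let $\Phi$ be a rule that assigns a set of arms to every tournament on $L$ arms, and selects exactly the Condorcet winner when there is one. Call an algorithm *$(\Phi,\delta)$-PC* if, on every instance without ties, it returns an arm outside $\Phi(G(\nu))$ with probability at most $\delta$.

**Theorem 3.** *Suppose that $\Phi(T)$ omits a member of the Smith set of some tournament $T$. For every $R>0$ there is a totally ordered instance $\nu$, satisfying MST and STI, on which every $(\Phi,\delta)$-PC algorithm has*

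$$\mathbb E_\nu[J(\tau_\delta)]\ge R\,c^*(\nu)\log\frac1{4\delta}.$$

This applies to $k$-kings for every $k\le L-2$: take $T$ to be the path $1\to2\to\dots\to L$ with all other arcs pointing backwards.

### 4.2 Strongly transitive instances

Under SST with equal costs, arm 1 is a most economical opponent of every loser, so all prices equal 1. With heterogeneous costs it can pay to reject cheap arms using other cheap arms. The optimal certificate can then be deep, and shortening it has a cost.

We write $f^{(n)}$ for the $n$-fold iterate of $f$. Constants in $\Theta(\cdot)$ may depend on $k$.

**Theorem 4.** *The supremum of $c_k^*/c^*$ over SST instances with $L$ arms is $L-1$ for $k=1$, is $\Theta(\sqrt L)$ for $k=2$, and is $\Theta\big(\log^{(k-2)}L/\log^{(k-1)}L\big)$ for each fixed $k\ge3$.*

The triangle inequality changes the hierarchy. On the positive integers define

$$A_1(y)=2^y,\qquad A_{h+1}(y)=A_h^{(y)}(1),\qquad \lambda_h(L)=\min\{y:A_h(y)\ge L\}.$$

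Thus $\lambda_2=\log^*$ and $\lambda_3=\log^{**}$.

**Theorem 5.** *The supremum of $c_k^*/c^*$ over instances with $L$ arms satisfying SST and STI is $L-1$ for $k=1$, is $\Theta(\log L/\log\log L)$ for $k=2$, and is $\Theta(\lambda_{k-1}(L))$ for each fixed $k\ge3$. The same holds over Bradley–Terry instances. For all $k\ge3$, the supremum is at most $144(\lambda_{k-1}(L)+6)$.*

The last bound is an absolute constant once $A_{k-1}(3)\ge L$. Chains of inverse Ackermann length can therefore be guaranteed at a constant price.

The two theorems differ for the following reason. Under STI, a single arm is a good opponent for all losers at a given scale of $u_m$, and these arms can be compared with one another at geometrically decreasing cost. Without STI, the useful opponents may be nearly tied, and certifying them is a smaller copy of the original problem.

## 5 Conclusion

Without the Condorcet assumption, the sum in (1) becomes the weight of a minimum arborescence. The Smith set is the finest tournament rule that is free on totally ordered instances. Under SST, the price of shorter chains comes entirely from heterogeneous costs, and we have determined its order for every fixed chain length. These results concern the leading term as $\delta\to0$. We have not optimized the algorithm for moderate $\delta$ or evaluated it empirically.

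## Appendix A: Proofs

### A.1 Lower Bound

**Proof of Theorem 1.** Put $\Lambda=\log(1/\delta)$. Fix $0<c<c_k^*(\nu)$ and $\epsilon\in(0,1/3)$ with $c<(1-3\epsilon)c_k^*(\nu)$. It suffices to show that $P_\nu(J\le c\Lambda)\to0$.

Let $N_e$ be the number of duels of pair $e$. On $\{J\le c\Lambda\}$ the algorithm stops within $\kappa\Lambda$ duels, where $\kappa=c/\min_ic_i$. On this event, the vector $x_e=N_ed_e/((1-3\epsilon)\Lambda)$ has weight less than $c_k^*(\nu)$, so it is infeasible for every root. The event is therefore covered by the finitely many events

$$\mathcal X_{r,D}=\Big\{J\le c\Lambda,\ \ \hat a=r,\ \ \sum_{e\in D}N_ed_e<(1-3\epsilon)\Lambda\Big\},$$

where $D$ is an $(r,k)$-cut.

Fix $r$ and $D$. Let $\ell(i)$ be the distance from $r$ to $i$ in $G(\nu)\setminus D$, truncated at $k+1$, and let

$$B=\{(i,j):p_{i,j}\ge1/2,\ \ell(j)\ge\ell(i)+2\}.$$

Every pair in $B$ is a tie or belongs to $D$. Obtain $\nu'$ from $\nu$ by setting $p'_e=1/2-\eta$ for $e\in B$. Choose $\eta\in(0,1/2)$ so small that $d(p_e,p'_e)\le d_e+\epsilon/\kappa$ on $B$.

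In $\nu'$, a step with $p'_{i,j}\ge1/2$ increases $\ell$ by at most one. Some arm has $\ell=k+1$, so $r$ is not a $k$-king of $\nu'$. Hence $P_{\nu'}(\mathcal X_{r,D})\le\delta$.

On $\mathcal X_{r,D}$ we have $\sum_{e\in B}N_ed(p_e,p'_e)\le(1-2\epsilon)\Lambda$. By the strong law of large numbers, the following holds with $P_\nu$-probability $1-o(1)$: for all $e\in B$ and $n\le\kappa\Lambda$, the log-likelihood ratio of the first $n$ duels of $e$ is within $\epsilon\Lambda/L^2$ of $n\,d(p_e,p'_e)$. When both events occur, the total log-likelihood ratio is at most $(1-\epsilon)\Lambda$. Changing measure gives

$$P_\nu(\mathcal X_{r,D})\le o(1)+e^{(1-\epsilon)\Lambda}\delta=o(1).\qquad\blacksquare$$

**Proof of Proposition 1.** A set of arcs is an $(r,L-1)$-cut exactly when it contains all arcs entering some nonempty set $S\not\ni r$. We use the theorem of Edmonds and Fulkerson [12, 13]: for nonnegative weights, the least weight of an $x\ge0$ that puts mass at least one on the arcs entering each such $S$ equals the least weight of a spanning arborescence rooted at $r$. This proves the first statement.

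An arborescence rooted at $a^*$ is a choice of one arc into each loser that forms no cycle. This proves the second statement.

For the third, take unit costs. Let arms $2,\dots,L$ lie on a directed cycle with margins $1/4$, and let $\Delta_{1,j}=\epsilon$ for all $j\ne1$. By (2), $c^*\le16(L-1)$. Every spanning arborescence uses an arc leaving arm 1, and each such arc has weight at least $1/(2\epsilon^2)$. ∎

### A.2 Correctness and Cost Complexity

**Proof of Theorem 2.** Condition on the history before step 3 of round $s$, and suppose that $r$ is not a $k$-king. Then $D=\{e\in\hat G:p_e<1/2\}$ is an $(r,k)$-cut of $\hat G$, so it has mass at least one. By the Chernoff bound, each $e\in D$ passes its test with probability at most $e^{-x_e\Lambda_s}$. The tests are independent, so the round returns a wrong answer with probability at most $e^{-\Lambda_s}$. These probabilities sum to less than $\delta$.

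For the cost, assume $c_k^*(\nu)<\infty$. Call round $s$ *good* if every empirical frequency in steps 1 and 3 is within $\eta_s/2$ of its mean. By Hoeffding's inequality, given the past, a round is bad with probability at most

$$\rho=2L^2\exp(-\Lambda_1^{1/4}/2).$$

For small $\delta$, a good round has $\hat G=G(\nu)$ and $p_e-3\eta_s/2\le q_e\le p_e-\eta_s/2$. It therefore stops, and it costs $(c_k^*(\nu)+o(1))\Lambda_s$.

Every round costs $O(\Lambda_s^{5/4})$, because an optimal $x$ has $x_e\le1$, and $d(q_e,1/2)\ge2\eta_s^2$ on $\hat G$. Thus

$$\mathbb E_\nu[J]\le(c_k^*(\nu)+o(1))\Lambda_1+O\Big(\rho\Lambda_1^{5/4}+\sum_{s\ge2}\rho^{s-1}\Lambda_s^{5/4}\Big),$$

and the last term tends to zero. ∎

### A.3 Totally Ordered Instances

**Proof of Theorem 3.** Every tournament has a Hamiltonian path, and every strongly connected tournament on at least three vertices has a Hamiltonian cycle [11]. The Smith set is strongly connected and beats all arms outside it. So $T$ has a Hamiltonian path starting at the omitted arm. Number the arms $1,\dots,L$ along this path.

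For $0<\epsilon\le1/2$, define $\nu$ by $c_i=\epsilon^{2i+2}$ and $\Delta_{i,j}=\epsilon^j$ for $i<j$. This instance satisfies MST and STI. By (2), $w_{i,i+1}\le1$, so $c^*(\nu)\le L$.

Let $\nu'$ replace $p_{i,j}$ by $1-p_{i,j}$ wherever $G(\nu)$ disagrees with $T$. Every changed pair has $j\ge i+2$, and therefore

$$d(p_{i,j},1-p_{i,j})=2\Delta_{i,j}\log\frac{1+2\Delta_{i,j}}{1-2\Delta_{i,j}}\le16\Delta_{i,j}^2\le16\epsilon^2c_i .$$

We may assume $\mathbb E_\nu[J]<\infty$. Arm 1 is then returned with probability at least $1-\delta$ under $\nu$, and at most $\delta$ under $\nu'$. The standard change-of-measure inequality, as in the proof of Lemma 1 of [1], gives

$$\log\frac1{4\delta}\le\sum_{i<j}\mathbb E_\nu[N_{i,j}]\,d(p_{i,j},p'_{i,j})\le16\epsilon^2\,\mathbb E_\nu[J].$$

Choose $\epsilon^2\le1/(16RL)$. ∎

### A.4 Upper Bounds in Theorems 4 and 5

Assume SST, and rescale the costs so that $c^*(\nu)=\sum_{m\ne1}u_m=1$. If a set of arcs brings every arm within distance $k$ of arm 1, its indicator is feasible in (3). We construct such sets of small weight.

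Call an arm a *record* if it is strictly cheaper than every earlier arm. Arm 1 is a record. Let $\pi(m)$ be the earliest arm with $w_{\pi(m),m}=u_m$. By SST, $d_{i,j}$ is nondecreasing in $j$ and nonincreasing in $i$, for $i<j$. Hence $\pi(m)$ is a record, and for $2\le m'\le m$,

$$w_{\pi(m'),m}\le u_{m'}+u_m\quad\text{if }\pi(m')\le\pi(m), \tag{4}$$

$$w_{\pi(m'),m}\le u_{m'}\quad\text{if }m\text{ is a record}. \tag{5}$$

For (4), note that $d_{\pi(m'),m}\ge\max(d_{\pi(m'),m'},d_{\pi(m),m})$. For (5), use $d_{\pi(m'),m}\ge d_{\pi(m'),m'}$ and $c_m\le c_{m'}$. Since $w_{1,2}=u_2$, taking $m'=2$ in (4) shows that

$$w_{1,m}\le1\quad\text{for all }m\ne1. \tag{6}$$

This gives $c_1^*\le L-1$.

Given $K,n\ge2$, define the *scale* of an arm $m\ne1$ as the largest integer $j\le\lceil\log_Kn\rceil$ with $u_m\le K^{-j}$. The scale is nonnegative and satisfies

$$K^{-j}\le Ku_m+1/n. \tag{7}$$

**Proof of the upper bounds in Theorem 4.** Let $S$ be a set of at most $n$ records other than arm 1. For $v\in S$, let $v'$ be the first member of $S$ with the same scale, and put $g(v)=\pi(v')$. By (5) and (7), the arcs $(g(v),v)$ have total weight at most $K+1$. Their tails are at most $\lceil\log_Kn\rceil+1$ records. We call adding these arcs a *reduction* of $S$.

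Let $k\ge3$. Start with all arcs $(\pi(m),m)$, and reduce the most recent set of tails $k-3$ times with $K=2$, omitting arm 1 each time. At most $n=O(\log^{(k-3)}L)$ tails remain. Reduce once more with $K=\log n/\log\log n$, and join the resulting tails to arm 1. Every arm is now within distance $k$. By (6), the total weight is $O(k+\log n/\log\log n)$, as required.

Let $k=2$. Define $g$ on all records other than arm 1, with $K=2$ and $n=L$, and join its $O(\log L)$ values to arm 1. Put $z_v=2u_v+1/L$ and $f_v=|\pi^{-1}(v)|$. Keep the arcs $(1,m)$ with $\pi(m)=1$. For each record $v\ne1$ there are two options:

- Keep the arcs $(v,m)$ with $\pi(m)=v$, and add $(1,v)$. The extra weight is at most 1.
- Replace those arcs by $(g(v),m)$. Since $\pi(v')<v'\le\pi(m)$, (4) and (7) bound the extra weight by $f_vz_v$.

Taking the cheaper option each time, the total extra weight is at most

$$\sum_v\min(1,f_vz_v)\le\sum_v\sqrt{f_vz_v}\le\sqrt{3L}.\qquad\blacksquare$$

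Theorem 5 rests on the next lemma. We call the arms it provides *hubs*.

**Lemma 1.** *Under SST and STI there are arms $H(U)$, for $U>0$, with the following properties.*

*(i) If $u_m\le U$, then $H(U)<m$ and $w_{H(U),m}\le144U$.*

*(ii) If $U'\le U$, then either $H(U')=H(U)$, or $(H(U),H(U'))$ is an arc of weight at most $144U$.*

**Proof.** Round $\sqrt{c_i}$ up to a power of two, denoted $s_i$. By (2), every arc satisfies

$$\frac{\max(s_i,s_j)^2}{16\Delta_{i,j}^2}\le w_{i,j}\le\frac{\max(s_i,s_j)^2}{\Delta_{i,j}^2}. \tag{8}$$

Let $1=r_0<\dots<r_q$ be the positions of the strict running minima of $(s_i)$, so that $s_{r_{j+1}}\le s_{r_j}/2$. Put $t=1/(12\sqrt U)$. Define $H=H(U)$ as the first $r_j$ with $\Delta_{r_j,r_{j+1}}\ge ts_{r_j}$, or as $r_q$ if there is none.

For (ii), decreasing $U$ increases $t$, so $H(U')\ge H$. If the inequality is strict, SST gives $\Delta_{H,H(U')}\ge ts_H$. Since $s_{H(U')}<s_H$, (8) bounds the weight by $t^{-2}=144U$.

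For (i), the arm $n=\pi(m)$ satisfies $\Delta_{n,m}\ge3t\max(s_n,s_m)$ by (8). Replacing $n$ by the last $r_i\le n$ preserves this inequality, so assume $n=r_i$. There are two cases.

- If $H<n$, then SST gives both $\Delta_{H,m}\ge ts_H$ and $\Delta_{H,m}\ge\Delta_{n,m}\ge ts_m$.
- If $H=r_j\ge n$, then STI gives $\Delta_{n,H}\le\sum_{i\le l<j}ts_{r_l}<2ts_n$, where $\Delta_{n,n}=0$. SST then forces $H<m$. By STI again, $\Delta_{H,m}\ge\Delta_{n,m}-\Delta_{n,H}\ge t\max(s_n,s_m)$, and $s_n\ge s_H$.

In both cases $\Delta_{H,m}\ge t\max(s_H,s_m)$, and (8) completes the proof. ∎

**Proof of the upper bounds in Theorem 5.** Take $n=L$, $Q=\lceil\log_KL\rceil$, and $H_j=H(K^{-j})$ for $0\le j\le Q$. Lemma 1(i) with $m=2$ shows that $H_0=1$. Attach each arm of scale $j$ to $H_j$. By (7), these arcs weigh at most $144(K+1)$ in total. It remains to bring the hubs within distance $k-1$ of arm 1.

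For $k=2$, join them directly to arm 1, at weight at most $Q$. The choice $K=\log L/\log\log L$ gives the bound.

For $k\ge3$, take $K=4$ and define

$$B_0(a)=a+1,\qquad B_{h+1}(a)=B_h^{(2^a)}(a+1).$$

The integers in $[a,B_h(a))$ are spanned by a tree of depth at most $h$ rooted at $a$, in which each vertex $j$ has at most $2^j$ children, all larger than $j$. This follows by induction: attach to $a$ the roots of $2^a$ consecutive trees of depth at most $h-1$. Also $B_1(a)\ge2^a$, and induction gives $B_h\ge A_h$ for all $h\ge1$.

Let $R=\lambda_{k-1}(L)$. Attach to vertex 0 the roots of $R$ consecutive trees of depth at most $k-2$, the first starting at 1. The resulting tree contains $0,\dots,Q$, because

$$B_{k-2}^{(R)}(1)\ge A_{k-1}(R)\ge L>Q.$$

For each tree edge $i\to j$ with $j\le Q$ and $H_i\ne H_j$, use the arc $(H_i,H_j)$. By Lemma 1(ii), these arcs weigh at most

$$144\Big(R+\sum_{i\ge1}2^i4^{-i}\Big)=144(R+1).$$

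The total weight is at most $144(R+6)$. ∎

### A.5 Lower Bounds in Theorems 4 and 5

For $k=1$, take the Bradley–Terry instance with $\theta_1=c_1=1$, and with $\theta_m=-m\epsilon$ and $c_m=\epsilon^3$ for $m\ge2$. As $\epsilon\to0$, all weights $w_{1,m}$ have the same positive limit, while $u_m\le w_{m-1,m}\to0$ for $m\ge3$. Each arc $(1,m)$ is itself a $(1,1)$-cut. Hence $c_1^*/c^*\to L-1$, which settles this case of both theorems.

Now fix $k\ge2$ and an integer $M\ge2$. For $j\ge0$, set $b_j=M^j((j+1)!)^2$ and $n_j=b_j/(j+1)^2$. Then

$$
n_0=1,\qquad n_{j+1}=Mb_j,\qquad\sum_j\frac{n_j}{b_j}<2,\qquad Mb_j\le y^{6y}\ \text{ if }y\ge\max(j,M). \tag{9}
$$

Each construction below has $c^*=O(1)$ and $c_k^*\ge M/k$. We then determine how large $M$ can be with $L$ arms.

**Proof of the lower bounds in Theorem 4.**

*The instance.* Number the arms from 0. Build a tree in breadth-first order, rooted at 0, in which each vertex $v$ of depth less than $k$ has $n_v$ children. Let these vertices be $0,\dots,Q$, and let $W$ be the set of vertices of depth $k$. Then $|W|\le2b_Q$.

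Assume $L\ge5b_Q^2$. Attach the remaining arms as leaves below $W$, with at least $b_Q$ below each vertex. Number the leaves after $W$, in the reverse order of their parents.

A non-leaf $v$ costs $c_v=(2L)^{-v-1}$, and a leaf costs the same as its parent. For $v<m$, define $p_{v,m}\ge1/2$ through

$$
d_{v,m}=\begin{cases}
b_vc_v&\text{if }v\le Q\text{ and }m\text{ is at least the first child of }v,\\
L\min(c_v,c_m)&\text{if }v\in W\text{ and }m\text{ is a leaf},\\
0&\text{otherwise.}
\end{cases}
$$

These values are at most $1/2<\log2$, so the probabilities exist. They are nondecreasing in $m$, because leaf costs are nondecreasing.

They are also nonincreasing in $v$. Suppose $v<v'<m$ and $d_{v',m}>0$. If $v\le Q$, then $d_{v,m}=b_vc_v\ge Lc_{v'}\ge d_{v',m}$. If $v\in W$, the inequality is immediate. Thus the instance satisfies SST, and arm 0 is its Condorcet winner.

A tree arc leaving $v\le Q$ weighs at most $2/b_v$, and a tree arc into a leaf weighs $2/L$. So $c^*\le6$. The arcs outside the tree have three properties:

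- None enters arm 1.
- One that enters a child of $v$, where $1\le v\le Q$, starts before $v$. It weighs at least $1/b_{v-1}$.
- One that enters a leaf weighs at least $1/b_Q$. This is clear if it starts in $\{0,\dots,Q\}$. If it starts in $W$, the two costs differ by a factor of at least $2L$, so it weighs at least 2.

*The cut.* Let $x\ge0$ have weight less than $M/k$. Descend from the root by choosing children uniformly at random, obtaining $v_0=0$, $v_1=1$, $v_2,\dots,v_{k+1}$. Delete all non-tree arcs entering these vertices. The arm $v_{k+1}$ is then at distance $k+1$ from the root, so the deleted arcs form a $(0,k)$-cut.

For $2\le i\le k$, given $v_{i-1}=v$, the expected mass deleted at $v_i$ is less than $Mb_{v-1}/(kn_v)=1/k$. Each leaf is reached with probability at most $1/(Mb_Q)$, so the expected mass deleted at $v_{k+1}$ is also less than $1/k$. Some cut therefore has mass less than one, and $c_k^*\ge M/k$.

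*The size.* Write $Q_k$ for the value of $Q$. Since $Q_2=1$, the case $k=2$ needs only $L\ge80M^2$.

Next, $Q_3=M+1$ and $Q_{k+1}\le2b_{Q_k}$. By (9), $\log b_{Q_3}=O(M\log M)$ and $\log\log b_{Q_{k+1}}=O(\log b_{Q_k})$. Hence $\log^{(k-2)}(5b_{Q_k}^2)=O(M\log M)$ for each $k\ge3$. We may therefore take $M=\Omega(\log^{(k-2)}L/\log^{(k-1)}L)$. ∎

**Proof of the lower bounds in Theorem 5.**

*The instance.* Define

$$F_1(a)=a+2,\qquad F_{h+1}(a)=F_h^{(n_{a+1})}(a),\qquad Q=F_k(0),$$

and assume $L\ge b_Q$. Level 0 consists of arm 1. For $0\le j<Q$, level $j+1$ has $n_j$ arms. All remaining arms form level $Q+1$.

Put $U_j=1/b_j$ for $j<Q$, and $U_Q=U_{Q+1}=1/L$. An arm in level $j$ has Bradley–Terry score $2^{-j}$ and cost $4^{-j}U_j$.

Arcs go from earlier to later levels. An arc leaving level $i$ has score difference in $[2^{-i-1},2^{-i}]$, and hence margin in $[2^{-i}/16,\,2^{-i}/4]$. By (2), its weight lies in $[U_i,256U_i]$. Attaching each level to the preceding one and using (9) gives $c^*\le768$.

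*The cut.* Let $x\ge0$ have weight less than $M/k$. For $a<Q$, the arcs with tails in levels $0,\dots,a$ have total mass less than

$$Mb_a/k=n_{a+1}/k. \tag{10}$$

We prove the following claim by induction on $h$.

> If $F_h(a)\le Q$, one can delete arcs of mass less than $h/k$ so that some arm in the levels $(a,F_h(a)]$ is at distance at least $h+1$ from every arm in levels $0,\dots,a$.

For $h=1$, level $a+2$ has $n_{a+1}$ arms. By (10), one of them receives mass less than $1/k$ from levels $0,\dots,a$. Delete those arcs.

For the step from $h$ to $h+1$, put $a_i=F_h^{(i)}(a)$. The $n_{a+1}$ intervals $(a_i,a_{i+1}]$ with $0\le i<n_{a+1}$ partition $(a,F_{h+1}(a)]$. By (10), one of them receives mass less than $1/k$ from levels $0,\dots,a$. Delete those arcs, and apply the induction hypothesis at $a_i$ to obtain an arm $m$ in that interval.

Consider a surviving path from levels $0,\dots,a$ to $m$. It enters the interval from an arm $v$ of level at most $a_i$. Because of the deletion, the level of $v$ exceeds $a$, so the path has at least one arc before $v$. By the induction hypothesis it has at least $h+1$ arcs after $v$. This proves the claim.

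Taking $a=0$ and $h=k$ gives a $(1,k)$-cut of mass less than one. Hence $c_k^*\ge M/k$.

*The size.* For $k=2$ we have $Q=2M$ and $\log b_Q=O(M\log M)$. So we may take $M=\Omega(\log L/\log\log L)$.

For $k\ge3$ we use two elementary facts. First, each $A_h$ is increasing, with $A_h(y)\ge A_1(y)>y$. Second, for every constant $C$ there is a constant $C'$ such that $Cy^{6y}+y\le A_1^{(C')}(y)$ for all $y\ge2$.

We claim that for each $h\ge2$ there is an integer $C_h$, independent of $M$, such that

$$F_h(a)\le A_{h-1}^{(C_h)}(y)\quad\text{for all integers }y\ge\max(a,M). \tag{11}$$

For $h=2$ this follows from $F_2(a)=a+2n_{a+1}\le y+2y^{6y}$. If (11) holds for $h$, then iterating it and using $y\le A_{h-1}^{(y)}(1)$ gives

$$F_{h+1}(a)\le A_{h-1}^{(C_hn_{a+1})}(y)\le A_h(C_hn_{a+1}+y). \tag{12}$$

By (9) and the two facts, the right side is at most $A_h^{(C'+1)}(y)$. This proves (11) for $h+1$.

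Now apply (12) with $h=k-1$, $a=0$ and $y=M$. Since $n_1=M$, it gives $Q\le A_{k-1}((C_{k-1}+1)M)$. The identity $A_{k-2}(A_{k-1}(z))=A_{k-1}(z+1)$, together with (9) and the two facts, then gives $b_Q\le A_{k-1}(C''M)$, where $C''$ depends only on $k$. For large $L$ we may therefore take $M=\lfloor(\lambda_{k-1}(L)-1)/C''\rfloor$. ∎

The ties in these two constructions are inessential. Break them by adding a small constant to every $\Delta_{i,j}$ with $i<j$ in the first, and by perturbing the scores in the second. For a small enough perturbation, the old weights change by a factor of at most 2, and each new arc weighs at least $M$. A feasible $x$ of weight less than $M/(4k)$ would put mass at most $1/2$ on the new arcs. Then $2x$, restricted to the old arcs, would be feasible for the original instance with weight less than $M/k$, which is impossible.
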